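\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\fK}{\mathfrak K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Cumulants of Complex Matrix Models\\ in the Whole Cut Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model of one complex $N\times N$ matrix with interaction
$\lambda\Tr(MM^\dagger)^p$, $p\ge2$. For every $N$ its partition function has
no zero in $|\arg\lambda|\le\pi$, however large $|\lambda|$ is, and its
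two-point function is a Stieltjes function. Each cumulant, in its natural
scaling, is bounded uniformly in $N$ on every infinite sector
$|\arg\lambda|\le\pi-\epsilon$. There its Taylor remainder of order $n$ is at
most $C(1+n/N)^{(p-1)n}(|\lambda|/\eta)^n$, where only $C$ depends on
$\epsilon$ and on the order of the cumulant. At weak coupling the estimate
holds in a wider sector, which gives uniform Borel--Le Roy summability. The
angle $\pi$ is optimal for an infinite sector.
\end{abstract}

\noindent\textbf{keywords}
Matrix Models; Cumulants; Lee--Yang Zeros; Borel--Le Roy Summability

\section{Introduction}

The perturbation series of a matrix integral counts combinatorial maps, with
the coupling $\lambda$ marking vertices and the matrix size $N$ marking the
genus \cite{tH,BIPZ}. At finite $N$ the series diverges. Constructive theory
asks for which complex $\lambda$ the connected functions, or \emph{cumulants},
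exist and obey bounds independent of $N$. The first obstacle is that the
partition function may vanish.

For a quartic interaction the loop vertex expansion \cite{R07} gives an answer
at weak coupling, and Gurau and Krajewski used it to construct the cumulants in
a cardioid \cite{GK}. The loop vertex representation \cite{R18} applies to
higher degrees. With it, Krajewski, Rivasseau and Sazonov bounded the free
energy for $|\lambda|$ small and $|\arg\lambda|<\pi-\epsilon$ \cite{KRS,KRS1}.
Our starting point is Theorem 1 of Rivasseau's paper \cite{RI}, continued in
\cite{RII}. It concerns the interaction $\lambda\Tr(MM^\dagger)^p$ and cumulants
of bounded order. It states analyticity, with a remainder bound
$\sigma^n[(p-1)n]!\,|\lambda|^{n+1}$ uniform in $N$, in the cardioid
\begin{equation}\label{card}
\mathcal C=\Big\{|\lambda|<\frac1{2(p-1)}\cos^{p-1}\frac{\arg\lambda}{p-1},
\quad |\arg\lambda|<\frac{(p-1)\pi}2\Big\}.
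\end{equation}

To our knowledge, large couplings have been treated constructively only for
$p=2$. Sazonov introduced a variational expansion for the free energy
\cite{Saz}, and Rivasseau extended it to the cumulants in
$|\arg\lambda|<\pi-\epsilon$ \cite{RV}. Both works rely on the quartic
intermediate field. For the Hermitian quartic model at complex coupling,
Riemann--Hilbert methods describe the limit $N\to\infty$ \cite{BGM}.

\medskip
Here we remove the restriction on $|\lambda|$ \emph{for every $p$ and every
$N$}. The cumulants are analytic in the whole cut plane, and each of them is
bounded uniformly in $N$ on every sector $|\arg\lambda|\le\pi-\epsilon$. In the
remainder the factorial is replaced by $(1+n/N)^{(p-1)n}$, which is only
geometric up to order $N$ (Theorem \ref{th1}). The basis is a theorem of
Lee--Yang type, which comes with a Stieltjes representation (Theorem \ref{th2}).
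It is a matrix analogue of the Stieltjes property of the anharmonic oscillator
\cite{LMSW}.

No wider infinite sector is possible, because zeros of the partition function
accumulate at the planar critical point from behind the cut (Theorem
\ref{th3}). This also shows that the radius in \eqref{card} has to be reduced
when $p\ge4$.

\medskip
We use no tree expansion. The main tool is a maximum principle: the expectation
of a bounded analytic function of the eigenvalues, for the \emph{complex}
weight, lies in the closed convex hull of its values on a sector. The idea
comes from the complex Langevin equation of Parisi and Klauder \cite{Par,Kla}.
Aarts, Giudice and Seiler \cite{AGS} found, in a quartic model of one variable,
that this equation gives correct results when the process is confined to a
strip. We obtain confinement for $N$ interacting eigenvalues from a discrete
multiplicative version of Dyson's Brownian motion \cite{Dys}.

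Our domain does not depend on the order of the cumulant, but the prefactors in
our bounds do. We do not estimate their growth, so we make no claim about the
sum over all orders in the sources.

\section{The model}

An integer $p\ge2$ is fixed, and $q:=p-1$. Let $M$ be a complex $N\times N$
matrix, $x_1,\dots,x_N$ the eigenvalues of $MM^\dagger$, and
$T_k:=\Tr(MM^\dagger)^k$, so that $T_0=N$. Matrices carry the operator norm.

\begin{definition}
For $\lambda\ge0$ the partition function is
\[
Z(\lambda,N):=\int dM\,e^{-N(T_1+\lambda T_p)},
\]
where the Lebesgue measure $dM$ is normalized by $Z(0,N)=1$. The normalized
expectation is written $\langle\cdot\rangle$. For a complex $N\times N$ source
$J$ we set
$Z(\lambda,N,J):=\langle e^{N\Tr(JM^\dagger+MJ^\dagger)}\rangle$.
\end{definition}

Put $V(x)=x+\lambda x^p$ and $\Delta(x)=\prod_{i<j}(x_i-x_j)$. For a symmetric
polynomial $f$, the singular value decomposition gives
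\begin{equation}\label{ell}
Z(\lambda,N)\langle f\rangle=z_N\,\ell_V(f),\qquad
\ell_V(f):=\int_{\Gamma^N}f(x)\Delta(x)^2\prod_ie^{-NV(x_i)}dx_i ,
\end{equation}
with $\Gamma=\R_+$ and a constant $z_N>0$.

From now on $\lambda=|\lambda|e^{i\theta}$ lies on the Riemann surface of the
logarithm. In \eqref{ell} we take $\Gamma=e^{i\alpha}\R_+$ with
$|\theta+p\alpha|<\pi/2$. By Cauchy's theorem the choice of $\alpha$ does not
matter, and this continues $Z$ analytically to the whole surface. The average
of a polynomial in $M,\bar M$ over $M\mapsto UMU'$, with $U,U'$ unitary, is a
polynomial in the $T_k$. Hence all moments and all joint cumulants $\kappa$ of
the entries are meromorphic in $\lambda$, \emph{with poles only at zeros of
$Z(\lambda,N)$}.

Cumulants with unequal numbers of $M$ and $\bar M$ vanish. By Schur--Weyl
duality the others are combinations of products of Kronecker symbols. For a
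permutation $\sigma$ we write $[\sigma]$ for its cycle type and $\#\sigma$ for
its number of cycles.

\begin{definition}
The $J$-cumulant $\fK^k(\lambda,N,J)$ is the homogeneous part of degree $2k$ in
$(J,\bar J)$ of $N^{-2}\log Z(\lambda,N,J)$. The scalar cumulants
$\fK_\nu(\lambda,N)$, indexed by the integer partitions $\nu\vdash k$, are
defined by
\begin{multline}\label{scalar}
\kappa(M_{a_1b_1},\dots,M_{a_kb_k},\bar M_{c_1d_1},\dots,\bar M_{c_kd_k})\\
=\sum_{\sigma,\tau\in\mathfrak S_k}N^{2-2k-\#(\sigma^{-1}\tau)}\,
\fK_{[\sigma^{-1}\tau]}\prod_{i=1}^k
\delta_{a_ic_{\sigma(i)}}\delta_{b_id_{\tau(i)}} .
\end{multline}
\end{definition}

These are the scalar cumulants of \cite{GK} with their leading power of $N$
removed. They are unique if $N\ge k$. If $N<k$ we select a solution of
\eqref{scalar} by applying a fixed linear map, independent of $\lambda$, to the
left side. Contraction with the sources gives
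\begin{equation}\label{Jcum}
\fK^k(\lambda,N,J)=\frac1{k!}\sum_{\sigma\in\mathfrak S_k}
\fK_{[\sigma]}(\lambda,N)\prod_{c\text{ cycle of }\sigma}
\frac1N\Tr(JJ^\dagger)^{|c|}.
\end{equation}

If $F$ has the perturbation series $\sum_mF_m\lambda^m$ at $\lambda=0^+$, its
remainders are
\[
\cR_nF:=F-\sum_{m<n}F_m\lambda^m,\qquad\text{so that }\cR_0F=F .
\]

\section{Trace Cumulants and Combinatorial Maps}

This section is algebraic. Its identities are derived for $\lambda>0$ and
extend by analytic continuation. For a list $\mu=(k_1,\dots,k_n)$, of degree
$|\mu|=\sum k_i$, define the \emph{trace cumulant}
\[
W_\mu:=N^{n-2}\kappa(T_{k_1},\dots,T_{k_n}).
\]
The following relation belongs to the theory of higher order free cumulants
\cite{CMSS}. We prove the form that we need.

\begin{proposition}\label{alg}
For $\nu\vdash k$, $\fK_\nu$ is a polynomial of degree at most $k$ in the
$W_\mu$ indexed by partitions with $|\mu|\le k$. Its coefficients are
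independent of $\lambda$ and bounded uniformly in $N$.
\end{proposition}

\begin{proof}
At fixed $N$, unitary averaging and the moment--cumulant formula provide such a
polynomial. So we may assume $N$ large.

Let $\mu\vdash k$ have $n$ parts, and write each trace in terms of entries.
There are $2k$ factors $M$ or $\bar M$. By the Leonov--Shiryaev formula
\cite{LS}, the cumulant of the $n$ products is a sum over the set partitions
$P$ of the factors that connect all the products. The term of $P$ is the
product of the cumulants of its blocks. Insert \eqref{scalar} in each block.

Each resulting term is a bipartite graph on the $2k$ factors, with edges of
four colours. Two colours, $\sigma_0$ and $\tau_0$, are the row and column
contractions inside the traces. The other two, $\sigma$ and $\tau$, come from
\eqref{scalar}. There are $n$ cycles coloured $\sigma_0\tau_0$. Let $l$ count
the cycles coloured $\sigma\tau$, and let $f$ count those coloured
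$\sigma_0\sigma$ or $\tau_0\tau$. The sum over indices gives $N^f$. Taking all
these cycles as faces, we obtain an orientable map with $4k$ edges. If it has
$e$ components and total genus $g$, then $n+l+f-2k=2e-2g$. The exponent of $N$
with which the term enters $W_\mu$ is therefore
\[
(n-2)+(2|P|-2k-l)+f=-2g-2(l-|P|-e+1).
\]
Regard each $\sigma\tau$ cycle as an edge between its block and its component.
This graph on $|P|+e$ vertices is connected, so $l\ge|P|+e-1$ and the exponent
is nonpositive. Separating the terms with $|P|=1$, we get
\[
W_\mu=\sum_{\nu\vdash k}A_{\mu\nu}(N)\fK_\nu+
(\text{products of lower scalar cumulants, of total degree }k),
\]
where all coefficients are polynomials in $N^{-2}$ with nonnegative
coefficients.

A contribution to $A_{\mu\nu}(\infty)$ has $l=e\le n$, and $l$ is the number of
parts of $\nu$. If $l=n$, each component contains one trace and one
$\sigma\tau$ cycle, so $\nu=\mu$. The choice $\sigma=\sigma_0$, $\tau=\tau_0$
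shows $A_{\mu\mu}(\infty)\ge1$. Thus $A(\infty)$ is triangular and invertible,
and $A(N)^{-1}$ is bounded for large $N$. Induction on $k$ ends the proof.
\end{proof}

We also need the usual loop equations. For $k\ge0$ and a symmetric polynomial
$f$, the integral of
$\sum_i\partial_i(x_i^{k+1}f\Delta^2e^{-N\sum_jV(x_j)})$ vanishes. Hence
\[
N\langle(T_{k+1}+p\lambda T_{k+p})f\rangle=\sum_{a+b=k}\langle T_aT_bf\rangle
+\Big\langle\sum_ix_i^{k+1}\partial_if\Big\rangle .
\]
For a list $I=(k_1,\dots,k_n)$ take $f=\exp\sum t_jT_{k_j}$ as a formal series,
divide by $\langle f\rangle$, and extract the coefficient of $t_1\cdots t_n$.
This gives
\begin{multline}\label{loop}
W_{k+1,I}+p\lambda W_{k+p,I}=\sum_{a+b=k}\Big[N^{-2}W_{a,b,I}
+\sum_{I'\sqcup I''=I}W_{a,I'}W_{b,I''}\Big]\\
+\sum_{j=1}^nk_jW_{k+k_j,\,I\setminus k_j},
\end{multline}
where $W_0=1$, and $W_{0,I}=0$ if $I$ is not empty. In particular the two-point
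function satisfies
\begin{equation}\label{two}
\fK_{(1)}=W_1=1-p\lambda W_p=1+\frac{p\lambda}{N^2}\,
\partial_\lambda\log Z(\lambda,N).
\end{equation}

\section{Results}

\begin{theorem}[Cumulants in the cut plane]\label{th1}
Let $p\ge2$ and $\pi<\Theta<(p+1)\pi/2$. There is $\eta>0$, depending only on
$p$ and $\Theta$, with the following properties.
\begin{enumerate}
\item For every $N\ge1$, $Z(\lambda,N)$ has no zero on
\[
\{|\theta|\le\pi\}\cup\{|\lambda|\le\eta,\ |\theta|\le\Theta\}.
\]
The cumulants of all orders are analytic on this set.
\item For every $k\ge1$ there are $C_k$ and $b_k$, depending only on
$k,p,\Theta$, such that for all $\nu\vdash k$, $N\ge1$ and $n\ge0$,
\begin{equation}\label{main}
|\cR_n\fK_\nu|\le C_k\Big(1+\frac nN\Big)^{qn}
\Big(\frac{|\lambda|}\eta\Big)^n\times
\begin{cases}
1,&|\lambda|\le\eta,\ |\theta|\le\Theta,\\
(\cos\frac\theta2)^{-b_k},&|\lambda|>\eta,\ |\theta|<\pi.
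\end{cases}
\end{equation}
For every source $J$, $\cR_n\fK^k(\lambda,N,J)$ obeys the same bound multiplied
by $\|J\|^{2k}$.
\end{enumerate}
\end{theorem}

The case $n=0$ is the uniform bound on the cumulants themselves. For the free
energy and the two-point function we have exact representations.

\begin{theorem}[Lee--Yang and Stieltjes properties]\label{th2}
For all $p\ge2$ and $N\ge1$, $Z(\lambda,N)\ne0$ when $|\theta|\le\pi$. There is
a probability measure $\omega_N$ on $[0,\infty)$ such that, for $|\theta|<\pi$,
\[
\fK_{(1)}(\lambda,N)=\int\frac{d\omega_N(u)}{1+\lambda u},\qquad
\frac{\log Z(\lambda,N)}{N^2}=-\frac1p\int\log(1+\lambda u)\,d\omega_N(u).
\]
\end{theorem}

In probabilistic terms, $\Tr(MM^\dagger)^p$ is a generalized gamma convolution
when $M$ is Gaussian. For $N=1$ this is a known property of powers of gamma
variables \cite{Bon}.

\begin{theorem}[Optimality of the angle]\label{th3}
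Put $c_p=p\binom{2p-1}p$ and $\lambda_c=q^q/(p^pc_p)$. Every neighbourhood of
$\lambda_ce^{i\pi}$ contains, for all large $N$, a zero of $Z(\lambda,N)$,
which is a pole of $\fK_{(1)}$. The same holds at $\lambda_ce^{-i\pi}$.
\end{theorem}

So no infinite sector $|\theta|<\pi+\epsilon$ is a domain of analyticity for
all $N$. In particular the sector $|\theta|<3\pi/2$ stated for $p=2$ in
\cite[Theorem 1]{Saz} cannot hold in full. Moreover, for $p\ge4$,
\[
\lambda_c\le\frac1{p^22^q}<\frac1{2q\,2^q}\le\frac1{2q}\cos^q\frac\pi q .
\]
Hence $\lambda_ce^{i\pi}\in\mathcal C$, and for these $p$ the analyticity
statement of \cite[Theorem 1]{RI} requires a smaller radius than that of
\eqref{card}.

\begin{corollary}\label{cor}
The cumulants $\fK_\nu$, and $\fK^k$ for $\|J\|\le1$, are Borel--Le Roy summable
of order $q$ in a cardioid $D_R$ (see the Appendix) with $R$ depending only on
$p$. At each order $k$ this is uniform in $N$ and $J$. For $p=2$ and $p=3$ every
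$R$ is allowed. In these two cases the Borel--Le Roy integral represents the
cumulant on the whole sector $|\theta|<q\pi/2$.
\end{corollary}

\section{Proof of Theorems \ref{th1} and \ref{th2}}

\subsection{Strategy}

There are three parts.
\begin{itemize}
\item The maximum principle excludes zeros in the cut plane and gives Theorem
\ref{th2}.
\item The principle survives perturbations of the potential whose size is
independent of $N$. This bounds each cumulant uniformly in $N$, with a
polynomial loss near the cut.
\item At weak coupling, orthogonal polynomials bound the remainder across the
cut, with a polynomial loss in $N$.
\end{itemize}
In the conclusion we combine the last two bounds to remove both losses at weak
coupling. Throughout, $C$ denotes constants depending only on $p$ and $\Theta$.
The constants $C_k$ and the positive integers $b$ may also depend on $k$. All of
them may change from line to line.

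\subsection{The part concerning the zeros}

Fix $0<\gamma<\pi$ and consider the sector
\[
S=\Big\{x\ne0:\ \frac{\gamma-\pi}p<\arg x<\frac\gamma p\Big\}.
\]
It is convex and contains the positive axis. Call $\partial_+S$ and
$\partial_-S$ its upper and lower boundary rays. Let
$\cU_\gamma\subset\mathbb C^p$ be the set of polynomials
$V(x)=\sum_{k=1}^pv_kx^k$ such that, for some $c>0$,
\begin{equation}\label{inward}
\pm\Im\big(xV'(x)\big)\ge c\,(|x|+|x|^p)\qquad\text{on }\partial_\pm S .
\end{equation}
This set is open and convex. It contains $x+\lambda x^p$ whenever
$-\gamma<\theta<\pi-\gamma$, so it contains real polynomials. Letting
$x\to\infty$ in \eqref{inward} gives
\begin{equation}\label{lead}
\Im(e^{i\gamma}v_p)>0 .
\end{equation}
Therefore $S$ contains exactly one ray $\Gamma$ on which $v_px^p>0$. We define
$\ell_V$ by \eqref{ell} with this ray. Let $f$ be a polynomial or a bounded
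analytic function on $S^N$. Then $\ell_V(f)$ is analytic in $V\in\cU_\gamma$,
because locally in $V$ the ray can be kept fixed.

\begin{proposition}[Maximum principle]\label{max}
Let $V\in\cU_\gamma$ and $N\ge1$. Then $\ell_V(1)\ne0$. For every bounded
symmetric analytic function $f$ on $S^N$, the ratio $\ell_V(f)/\ell_V(1)$ lies
in the closed convex hull of $f(S^N)$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the set of analytic functions $g(V,x)$ on
$\cU_\gamma\times S^N$ that are symmetric in $x$ and take their values in this
convex hull. It is convex and contains $f$. By Montel's theorem it is compact
for locally uniform convergence.

\medskip\noindent\emph{Step 1: a flow that preserves $S$.}
Consider the equation $\dot x=Nx(1-xV'(x))$ with $x(0)\in S$. We have
$\frac d{dt}\arg x=-N\Im(xV'(x))$, so by \eqref{inward} the solution cannot
reach a boundary ray. It cannot reach the fixed point $0$ either.

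Suppose that $|x(t)|\to\infty$ as $t\uparrow t_*<\infty$. Then $y=x^{-p}\to0$
and $\dot y\to Np^2v_p$, so $y(t)/(t-t_*)\to Np^2v_p$. By \eqref{lead},
$\Im(e^{i\gamma}y)<0$ just before $t_*$. But $x\in S$ implies
$\Im(e^{i\gamma}x^{-p})>0$, a contradiction. Hence the flow $\phi_t$ maps $S$
into $S$ for all $t\ge0$. It is jointly analytic in $(V,x)$.

\medskip\noindent\emph{Step 2: a noise that preserves $S$.}
Let $A$ be a positive definite matrix and $x\in S^N$. If $A\diag(x)v=zv$ with
$v\ne0$, then
\[
z=\frac{\sum_ix_i|v_i|^2}{v^\dagger A^{-1}v}\in S .
\]
Let $B$ be a centred Gaussian Hermitian matrix with
$\mathbb E\,B_{ab}B_{cd}=2\delta_{ad}\delta_{bc}$. For $t>0$ and
$g\in\mathcal F$ we can thus define
\[
K_tg(V,x):=\mathbb E\;g\Big(V,\ \spec\big[e^{\sqrt tB}
\diag(\phi_t(x_1),\dots,\phi_t(x_N))\big]\Big),
\]
where $\spec$ lists the eigenvalues with multiplicity. A symmetric analytic
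function of the eigenvalues is analytic in the matrix. Indeed it is continuous,
and analytic off the zero set of the discriminant, so Riemann's extension
theorem applies. The law of $B$ is invariant under permutations of the basis.
Hence $K_t\mathcal F\subset\mathcal F$.

\medskip\noindent\emph{Step 3: the generator.}
Fix $V$ and a point $x$ with distinct coordinates. When $\sqrt t(1+\|B\|)$ is
below a small constant, second order perturbation theory gives for the new
eigenvalues $x_i'$
\begin{multline*}
\log x_i'=\log x_i+\sqrt tB_{ii}+t\Big[N-Nx_iV'(x_i)
+\frac12\sum_{j\ne i}|B_{ij}|^2\frac{x_i+x_j}{x_i-x_j}\Big]\\
+O\big(t^{3/2}(1+\|B\|)^3\big).
\end{multline*}
The complementary event has probability $O(t^2)$. Put $D_i=x_i\partial_i$ and
$\rho=\Delta^2\prod_ix_ie^{-NV(x_i)}$. Taylor's formula gives
\begin{equation}\label{gen}
K_tg=g+t\,\cL g+O(t^{3/2})
\end{equation}
at the point $(V,x)$, where
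\[
\cL=\sum_iD_i^2+\sum_i\Big[N-Nx_iV'(x_i)+\sum_{j\ne i}
\frac{x_i+x_j}{x_i-x_j}\Big]D_i=\frac1\rho\sum_iD_i\,\rho\,D_i .
\]
By Cauchy's estimates the error in \eqref{gen} is uniform in $g\in\mathcal F$.

\medskip\noindent\emph{Step 4: the resolvent.}
For $\epsilon>0$ and $\epsilon t<1$ set
\[
g_{\epsilon,t}=\epsilon t\sum_{j\ge0}(1-\epsilon t)^jK_t^jf\ \in\mathcal F .
\]
It satisfies $K_tg_{\epsilon,t}-g_{\epsilon,t}=\epsilon t(K_tg_{\epsilon,t}-f)$.
Let $g_\epsilon\in\mathcal F$ be a limit point as $t\to0$. By \eqref{gen},
\begin{equation}\label{res}
\sum_iD_i(\rho D_ig_\epsilon)=\epsilon\rho\,(g_\epsilon-f)
\end{equation}
where the $x_i$ are distinct, and then everywhere by continuity. Let
$g\in\mathcal F$ be a limit point of $g_\epsilon$ as $\epsilon\to0$. It
satisfies $\sum_iD_i(\rho D_ig)=0$.

\medskip\noindent\emph{Step 5: real potentials.}
Let $V\in\cU_\gamma$ be real. Then $v_p>0$ and $\Gamma=\R_+$. In the variables
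$u_i=\log x_i$ we have $D_i=\partial/\partial u_i$, and $\ell_V$ is integration
against $\rho\,du$ on $\R^N$. The density $\rho$ is positive almost everywhere,
and it decays exponentially together with its gradient. The functions of
$\mathcal F$ are bounded in a tube around $\R^N$, so their $u$-derivatives are
bounded on $\R^N$. We may therefore integrate by parts.

Integrating \eqref{res} gives $\ell_V(g_\epsilon)=\ell_V(f)$, hence
$\ell_V(g)=\ell_V(f)$ by dominated convergence. Integrating the equation for
$g$ against $\bar g$ gives $\sum_i\int|D_ig|^2\rho\,du=0$, so $g(V,\cdot)$ is
constant. Consequently
\begin{equation}\label{ident}
\ell_V(f)=g(V,1,\dots,1)\,\ell_V(1)
\end{equation}
for real $V\in\cU_\gamma$. Both sides are analytic on the connected set
$\cU_\gamma$, whose real points form a nonempty open subset of $\R^p$. So
\eqref{ident} holds on all of $\cU_\gamma$.

\medskip\noindent\emph{Step 6: absence of zeros.}
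Suppose that $\ell_V(1)=0$. By \eqref{ident}, $\ell_V(f)=0$ for \emph{every}
bounded symmetric analytic $f$. Write $\Gamma=e^{i\alpha}\R_+$. The function
$\xi(x)=(1+e^{-i\alpha}x)^{-1}$ is bounded on $S$ and maps $\Gamma$ bijectively
onto $(0,1)$. Symmetric polynomials in the $\xi(x_i)$ are dense among the
continuous symmetric functions on $[0,1]^N$. So the finite symmetric complex
measure $\Delta^2\prod_ie^{-NV(x_i)}dx_i$ on $\Gamma^N$ is zero, which is
absurd. Thus $\ell_V(1)\ne0$, and \eqref{ident} proves the proposition.
\end{proof}

We apply this to $T_k$ for $1\le k\le p$. The sector $S_k=\{x^k:x\in S\}$ is
convex and contains the positive axis. On it
$|1+\epsilon z|\ge c\,(1+\epsilon|z|)$, with $c>0$ independent of $\epsilon>0$.
So $z\mapsto(z^{-1}+\epsilon)^{-1}$ maps $S_k$ into a bounded part of $S_k$.
Take $f=N^{-1}\sum_ix_i^k/(1+\epsilon x_i^k)$ and let $\epsilon\to0$. Dominated
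convergence gives
\begin{equation}\label{sect}
W_k(V):=\frac{\ell_V(T_k)}{N\ell_V(1)}\in\overline{S_k}
\qquad(V\in\cU_\gamma,\ 1\le k\le p).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $V=x+\lambda x^p$. By complex conjugation we may assume $\theta\ge0$. If
$\theta<\pi$, then $V\in\cU_\gamma$ for all $0<\gamma<\pi-\theta$, so $Z\ne0$.
Intersecting the sectors \eqref{sect} over these $\gamma$ gives
\begin{equation}\label{arg}
W_k(\lambda)\in\{re^{-i\varphi}:\ r\ge0,\ 0\le\varphi\le k\theta/p\}
\qquad(1\le k\le p).
\end{equation}
Suppose $Z$ vanished at a point with $\theta=\pi$. By \eqref{two}, $W_1$ would
have a simple pole there. Approaching it from the directions with $\theta<\pi$,
the limits of $\arg W_1$ would fill an open interval of length $\pi$. This
contradicts \eqref{arg}, which allows a length of at most $\pi/p$.

We now use the characterization of Stieltjes functions \cite[Chapter 7]{SSV}.
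Let $F$ be analytic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on
$(0,\infty)$, with $\Im F\le0$ in the upper half-plane and $F(0^+)<\infty$.
Then $F(\lambda)=\int(1+\lambda u)^{-1}d\omega(u)$ for a positive measure
$\omega$ on $[0,\infty)$ of mass $F(0^+)$. By \eqref{arg} this applies to
$W_1,\dots,W_p$. Since $W_1(0)=1$, we obtain the first formula of the theorem.
Integrating \eqref{two} from $\lambda=0$ gives the second.
\end{proof}

\subsection{The part concerning uniformity in $N$}

For $|\theta|<\pi$ put $d(\lambda)=\min(1,|\lambda|)\cos(\theta/2)$.

\begin{lemma}\label{cut}
For $\nu\vdash k$, $N\ge1$ and $|\theta|<\pi$, we have
$|\fK_\nu|\le C_k\,d(\lambda)^{-b}$.
\end{lemma}

\begin{proof}
By Proposition \ref{alg} it suffices to prove such a bound for each $W_\mu$.
By Wick's theorem $W_j(0)$ is a sum of $j!$ nonpositive powers of $N$. Also
$|1+\lambda u|\ge\cos(\theta/2)$ for $u\ge0$. The Stieltjes representation of
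$W_j$ therefore gives
\begin{equation}\label{one}
|W_j(\lambda)|\le p!/\cos(\theta/2)\qquad(1\le j\le p).
\end{equation}

Choose $\gamma=(\pi-\theta)/2$, so that
$\sin\gamma=\sin(\theta+\gamma)=\cos(\theta/2)$. On $\partial_\pm S$,
\[
\pm\Im x\ge\frac{|x|}p\cos\frac\theta2,\qquad
\pm\Im(\lambda x^p)=|\lambda||x|^p\cos\frac\theta2 .
\]
So $V=x+\lambda x^p$ satisfies \eqref{inward} with $c=d(\lambda)/p$. It follows
that $V_t=V+\sum_{j=1}^pt_jx^j$ lies in $\cU_\gamma$ on the polydisc
$|t_j|<d(\lambda)/p^3$. \emph{This polydisc does not depend on $N$.}

By \eqref{sect}, the analytic function $t\mapsto W_j(V_t)$ takes its values in
a closed half-plane with $0$ on its boundary. An analytic function $F$ on the
unit disc with $\Re F\ge0$ obeys Carath\'eodory's inequality
$|F(z)-F(0)|\le2|z|\Re F(0)/(1-|z|)$. Applied on complex lines through $t=0$,
it gives $|W_j(V_t)|\le3|W_j(V)|$ on the polydisc of half the radius. If all
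$k_i\le p$, then
\[
W_{k_1,\dots,k_n}=(-1)^{n-1}\partial_{t_{k_2}}\cdots\partial_{t_{k_n}}
W_{k_1}(V_t)\big|_{t=0}.
\]
Cauchy's estimates and \eqref{one} bound this by a constant times
$d(\lambda)^{-n}$.

If some index exceeds $p$, solve \eqref{loop} for the second term on the left.
All the other terms have smaller degree, and the division by $p\lambda$ costs
at most $d(\lambda)^{-1}$. Induction on $|\mu|$ ends the proof.
\end{proof}

\subsection{The part concerning the remainder}

Put $w_n=(1+n/N)^{qn}$. This sequence increases, $w_mw_{n-m}\le w_n$, and
$w_n\le2^{qn}$ for $n\le N$.

\begin{lemma}\label{weak}
There are $\eta_0\in(0,1]$ and $C_0$, depending only on $p$ and $\Theta$, such
that for $|\lambda|\le\eta_0$, $|\theta|\le\Theta$ and $N\ge1$ we have
$Z(\lambda,N)\ne0$ and
\[
|\cR_n\fK_\nu|\le C_kN^bC_0^n\,w_n|\lambda|^n\qquad(\nu\vdash k,\ n\ge0).
\]
\end{lemma}

\begin{proof}
We shall use a \emph{product rule}. Suppose that $e$ functions satisfy
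$|\cR_nF|\le AC^nw_n|\lambda|^n$ for all $n\ge0$. Then their product satisfies
the same bound with $A^e(n+1)^{e-1}$ in place of $A$. Indeed
$|F_n|\le AC^nw_n$, as one sees by letting $\lambda\to0$, and
\[
\cR_n(F\tilde F)=\sum_{m<n}F_m\lambda^m\cR_{n-m}\tilde F+(\cR_nF)\tilde F .
\]
Since $(n+1)^e2^{-n}$ is bounded in $n$, taking products only replaces $C$ by
$2C$ and changes the prefactor.

\medskip\noindent\emph{Step 1: moments.}
Let $m_a=\int_\Gamma x^ae^{-NV(x)}dx$ with $V=x+\lambda x^p$, and choose the ray
$\alpha=-\theta/(p+1)$. On it $\Re(\lambda x^p)\ge0$ and
$\Re x\ge|x|\cos\frac\Theta{p+1}$. Taylor's formula for $e^{-N\lambda x^p}$ and
the inequality $(a+pn)!\le3^{a+pn}a!\,n!\,(qn)!$ give
\begin{equation}\label{mom}
|\cR_nm_a|\le\frac{(N|\lambda|)^n(a+pn)!}
{n!\,(N\cos\frac\Theta{p+1})^{a+pn+1}}
\le C^{1+a+n}\Big(\frac aN\Big)^aw_n|\lambda|^n .
\end{equation}
Define a linear form on polynomials by $\Lambda(y^{2a})=m_a$ and
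$\Lambda(y^{2a+1})=0$. For $\lambda\ge0$ it is integration against
$|y|e^{-NV(y^2)}dy$ on $\R$. Let $G^{(j)}=(\Lambda(y^{a+a'}))_{0\le a,a'\le j}$.
Powers of the matrix size can be absorbed in $C^N$, so
\begin{equation}\label{G}
\|\cR_nG^{(j)}\|\le C^{N+n}w_n|\lambda|^n\qquad(j\le4N).
\end{equation}

\medskip\noindent\emph{Step 2: the formal inverse of $G^{(j)}$.}
For $\lambda\ge0$ let $P_j$ be the monic orthogonal polynomials of $\Lambda$.
Put $h_j=\Lambda(P_j^2)$, $r_j=h_j/h_{j-1}$ and $r_0=0$, so that
$yP_j=P_{j+1}+r_jP_{j-1}$. These quantities are rational in the moments, with
products of determinants $\det G^{(i)}$ as denominators. In particular they
have perturbation series.

By the recurrence, the coefficient of $P_i$ in $y^aP_j$ is a sum over the walks
from $j$ to $i$ in $\{0,1,\dots\}$ with $a$ steps $\pm1$. A step down from
height $l$ has weight $r_l$. For $j\ge1$ write $r_jE_j$ for the coefficient of
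$P_{j-1}$ in $y^{2p-1}P_j$, and put $E_0=\Lambda(y^{2q})/h_0$. Each $E_j$ is a
sum of at most $\binom{2p-1}p$ monomials of degree $q$ in the $r_i$ with
$|i-j|\le q$. There are exactly that many if $j\ge p$.

Integrate the derivative of $P_jP_{j-1}|y|e^{-NV(y^2)}$ over $\R$. The term
$\Lambda(P_jP_{j-1}/y)$ equals $h_{j-1}$ for odd $j$ and $0$ for even $j$.
Integrate also the derivative of $e^{-NV}$ over $\R_+$. We obtain Freud's
equations \cite{Fre,BIZ}:
\begin{equation}\label{freud}
r_j(1+p\lambda E_j)=s_j:=\frac{\lceil j/2\rceil}N\quad(j\ge1),\qquad
\frac1{h_0}=N(1+p\lambda E_0).
\end{equation}

Fix $n$ and put $s=(p+2)(1+n/N)$, so that $s_j\le s$ for $j\le4N+qn$. Let
$\Phi(z)$ be the Fuss--Catalan series solving $\Phi=s+c_pz\Phi^p$. By
\eqref{freud} and induction on $m$,
\[
|[\lambda^m]r_j|\le[z^m]\Phi\qquad\text{whenever }j+qm\le4N+qn .
\]
At $z_0=(2^pc_ps^q)^{-1}$ the map $\Phi\mapsto s+c_pz_0\Phi^p$ preserves
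$[0,2s]$, so $\Phi(z_0)\le2s$. The seminorm $|F|_*=\sum_{m\le n}|F_m|z_0^m$ is
submultiplicative, and for $j\le4N$ we get
\[
|r_j|_*\le2s,\qquad|1+p\lambda E_j|_*\le2,\qquad
|1/h_j|_*\le2N\prod_{i=1}^j\frac2{s_i}\le2N\frac{(4N)^j}{j!}\le2Ne^{4N}.
\]
By the recurrence, the seminorms of the coefficients of $P_j$ add up to at most
$(1+2s)^j$. The entries of the inverse of $G^{(j)}$ are
$\sum_{i\le j}[y^a]P_i\,[y^{a'}]P_i/h_i$. Using $z_0^{-n}\le C^nw_n$ and
$(1+n/N)^N\le e^n$, we conclude that for $j\le4N$
\begin{equation}\label{coef}
|[\lambda^n]r_j|\le C^{n+1}w_n,\qquad
\|[\lambda^n](G^{(j)})^{-1}\|\le C^{N+n}w_n .
\end{equation}

\medskip\noindent\emph{Step 3: the true inverse.}
Let $G=G^{(j)}$ with $j\le4N$. Let $Y_n=\sum_{m<n}y_m\lambda^m$ be the truncation
of its formal inverse. By \eqref{G} and \eqref{coef}, for $n\ge1$,
\[
Y_nG-1=\sum_{m<n}y_m\lambda^m\cR_{n-m}G,\qquad
\|Y_nG-1\|\le C^{N+n}w_n|\lambda|^n .
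\]
For $n=N$ this is at most $(C|\lambda|)^N\le1/2$, provided $|\lambda|\le\eta_0$
with $\eta_0$ small. So $G$ is invertible, and
$\|G^{-1}\|\le2\|Y_N\|\le C^N$. Since $\cR_nG^{-1}=(1-Y_nG)G^{-1}$,
\begin{equation}\label{Ginv}
\|\cR_nG^{-1}\|\le C^{N+n}w_n|\lambda|^n\qquad(n\ge0).
\end{equation}
Let $H_a=(m_{a+i+i'})_{0\le i,i'<N}$. Sorting indices by parity gives
$G^{(2N-1)}=H_0\oplus H_1$. Andr\'eief's identity gives $Z=z_NN!\det H_0$.
Hence $Z\ne0$, and $H_0^{-1}$ obeys \eqref{Ginv}.

The $P_j$ and $r_j$ with $j\le4N$ are now defined for $|\lambda|\le\eta_0$,
$|\theta|\le\Theta$. The number $1/h_{j-1}$ is the last diagonal entry of
$(G^{(j-1)})^{-1}$, and $h_j$ is the Schur complement of $G^{(j-1)}$ in
$G^{(j)}$. The product rule thus gives $|\cR_nr_j|\le C^{N+n}w_n|\lambda|^n$.
The factor $C^N$ can be removed. For $n\ge N$ it is at most $C^n$. For $n<N$
write
\[
\cR_nr_j=\sum_{m=n}^{N-1}([\lambda^m]r_j)\lambda^m+\cR_Nr_j .
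\]
By \eqref{coef} this is at most $\sum_{m=n}^NC(C|\lambda|)^m$ in modulus. After
decreasing $\eta_0$ we obtain
\begin{equation}\label{r}
|\cR_nr_j|\le C^{n+1}w_n|\lambda|^n\qquad(j\le4N,\ n\ge0).
\end{equation}

\medskip\noindent\emph{Step 4: cumulants.}
Let $\mu=(k_i)$ be a partition with $|\mu|\le k$, and write
$\exp\sum_it_ix^{k_i}=1+\sum_{a\ge1}e_a(t)x^a$. As formal series in $t$,
Andr\'eief's identity gives
\begin{equation}\label{trlog}
\log\Big\langle\exp\sum_it_iT_{k_i}\Big\rangle
=\Tr\log\Big(1+\sum_{a\ge1}e_a(t)H_0^{-1}H_a\Big).
\end{equation}
So the cumulant of the $T_{k_i}$ is a fixed linear combination of the traces
$\Tr\prod_lH_0^{-1}H_{a_l}$ with $a_l\ge1$ and $\sum a_l=|\mu|$.

The matrix $H_0^{-1}H_a$ represents multiplication by $y^{2a}$ followed by the
$\Lambda$-orthogonal projection on the span of $P_0,P_2,\dots,P_{2N-2}$. In
this basis each entry is a sum of at most $4^a$ monomials, of degree at most
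$2a$, in the $r_j$ with $j\le2N+a$. If $k\le2N$, it follows that $W_\mu$ is a
polynomial of degree at most $2k$ in $r_1,\dots,r_{4N}$. The moduli of its
coefficients add up to at most $C_kN^{2k}$. By \eqref{r} and the product rule,
\[
|\cR_nW_\mu|\le C_kN^{2k}C^nw_n|\lambda|^n .
\]
If $2N<k$, the same bound follows directly from \eqref{trlog}, \eqref{mom} and
\eqref{Ginv}, because then $C^N\le C_k$. Proposition \ref{alg} and one more use
of the product rule prove the lemma.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th1}]
Choose $\eta$ with $2\eta\le\eta_0$ and $2^{q+2}C_0\eta\le1$. It does not depend
on $k$. The first assertion follows from Theorem \ref{th2} and Lemma
\ref{weak}.

Let $F=\fK_\nu$. For $|\lambda|\le2\eta$ and $|\theta|\le\Theta$, Lemma
\ref{weak} with $n=N$ gives
\begin{equation}\label{RN}
|\cR_NF|\le C_kN^b2^{-N}\Big(\frac{|\lambda|}{2\eta}\Big)^N
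\le C_k\Big(\frac{|\lambda|}{2\eta}\Big)^N .
\end{equation}
The function $Q=F-\cR_NF$ is a \emph{polynomial} in $\lambda$. On the circle
$|\lambda|=2\eta$, for $|\theta|<\pi$, Lemma \ref{cut} and \eqref{RN} give
$|Q|\le C_k(\cos\frac\theta2)^{-b}$. On this circle
$|1+\lambda/(2\eta)|=2\cos\frac\theta2$. So the polynomial
$(1+\lambda/(2\eta))^bQ$ is bounded by $C_k$ on the circle, and hence in the
disc. Therefore $|Q|\le C_k$ for $|\lambda|\le3\eta/2$, and Cauchy's estimates
give
\[
|F_m|\le C_k\Big(\frac2{3\eta}\Big)^m\qquad(m<N).
\]
We claim that for all $n\ge0$
\begin{equation}\label{small}
|\cR_nF|\le C_kw_n\Big(\frac{2|\lambda|}{3\eta}\Big)^n
\qquad(|\lambda|\le\eta,\ |\theta|\le\Theta).
\end{equation}
For $n<N$ this follows from $\cR_nF=\sum_{m=n}^{N-1}F_m\lambda^m+\cR_NF$, by
summing a geometric series. For $n\ge N$ it follows from Lemma \ref{weak},
since $N^b\le C_k2^n$ and $2C_0\le2/(3\eta)$. This proves the first case of
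\eqref{main}.

Letting $\lambda\to0$ in \eqref{small} gives $|F_m|\le C_kw_m(2/(3\eta))^m$ for
all $m$. If $|\lambda|>\eta$ and $|\theta|<\pi$, Lemma \ref{cut} then yields
\[
|\cR_nF|\le|F|+\sum_{m<n}|F_m||\lambda|^m
\le C_k\Big(\cos\frac\theta2\Big)^{-b}
+3C_kw_n\Big(\frac{|\lambda|}\eta\Big)^n .
\]
This proves the second case. The bound for $\fK^k$ follows from \eqref{Jcum}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\Theta=(2p+1)\pi/4$. We have $w_n\le(1+n)^{qn}\le e^{q(n+1)}(qn)!$. So
\eqref{main} gives the hypothesis of Theorem \ref{NS} with $R=\eta^{1/q}$. Now
let $q\le2$ and let $R$ be arbitrary. A point of $D_R$ with $|\lambda|>\eta$
satisfies $|\theta|<\pi$ and $\cos(\theta/2)\ge\cos(\theta/q)>\eta^{1/q}/R$.
Hence the hypothesis holds on all of $D_R$. The union of the $D_R$ is the
sector $|\theta|<q\pi/2$.
\end{proof}

\section{Proof of Theorem \ref{th3}}

We first recover the classical planar two-point function. By \eqref{trlog},
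\[
W_1=\frac1N\Tr H_0^{-1}H_1=\frac1N\sum_{j=1}^{2N-1}r_j .
\]
Let $N\to\infty$ with $j/(2N)\to s\in(0,1]$. By \eqref{freud} and induction on
$n$, $[\lambda^n]r_j$ tends to the coefficient of $\lambda^n$ in the solution
of $r+c_p\lambda r^p=s$. By Lagrange inversion this coefficient is
$\frac{(-c_p)^n}{qn+1}\binom{pn}ns^{qn+1}$. Dominated convergence, justified by
\eqref{coef}, shows that the perturbation series of $W_1$ tends term by term to
\[
W^\infty(\lambda)=\sum_{n\ge0}\frac2{(qn+1)(qn+2)}\binom{pn}n(-c_p\lambda)^n .
\]
By Stirling's formula the radius of convergence is $\lambda_c$. By Pringsheim's
theorem $-\lambda_c$ is a singular point. Letting $N\to\infty$ and then
$n\to\infty$ in \eqref{main}, we see that $W_1\to W^\infty$ for small
$\lambda>0$.

Suppose that, along a subsequence of $N$, $Z$ has no zero in a small disc $U$
centred at $\lambda_ce^{i\pi}$. By Theorem \ref{th2}, the functions
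$f_N=N^{-2}\log Z$ are then analytic on the simply connected domain
$\Omega=\{-\pi/4<\theta<\pi\}\cup U$. On the ray $\alpha=-\theta/p$,
\[
\Re V(x)\ge|\lambda||x|^p-|x|\ge|x|-A,
\]
where $A$ is locally bounded in $\lambda$. Comparison with the Gaussian integral
in \eqref{ell} gives $\Re f_N\le A$. Jensen's inequality gives
$-p!\le f_N(1)\le0$. By Carath\'eodory's inequality along chains of discs, the
$f_N$ are locally uniformly bounded on $\Omega$. So are the functions
$W_1=1+p\lambda f_N'$.

A further subsequence of the $W_1$ converges to an analytic function on
$\Omega$. It equals $W^\infty$ for small $\lambda>0$, hence on the connected
set $\Omega\cap\{|\lambda|<\lambda_c\}$. It therefore continues $W^\infty$
through $-\lambda_c$, a contradiction. So $Z$ has a zero in $U$ for all large
$N$, and by \eqref{two} this zero is a pole of $\fK_{(1)}$. Complex conjugation
gives the statement at $\lambda_ce^{-i\pi}$. \qed

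\section{Appendix: the Nevanlinna--Sokal theorem of order $q$}

We use Sokal's theorem \cite{Sok} in its Borel--Le Roy form \cite{CGM}.

\begin{theorem}\label{NS}
Let $F$ be analytic in
\[
D_R=\{|\lambda|<R^q\cos^q(\theta/q),\ |\theta|<q\pi/2\},
\]
and suppose that $|\cR_nF|\le A\sigma^n(qn)!\,|\lambda|^n$ there for all
$n\ge0$. Then $\mathcal B(s)=\sum_nF_ns^{qn}/(qn)!$ converges near $0$ and
continues analytically along $\R_+$. For each $R'<R$ it satisfies
$|\mathcal B(s)|\le A'e^{s/R'}$ on $\R_+$, where $A'$ depends only on
$A,\sigma,q,R,R'$. Moreover
\[
F(\lambda)=\lambda^{-1/q}\int_0^\infty\mathcal B(s)\,e^{-s\lambda^{-1/q}}ds
\qquad(\lambda\in D_R).
\]
\end{theorem}

A family of functions is \emph{uniformly} summable in $D_R$ when it satisfies
the hypothesis with common constants $A$ and $\sigma$.

\end{document}
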